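# On Sensor Selection in Linked Information Networks with an Unknown Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—Aggarwal, Bar-Noy and Shamoun gave a greedy algorithm for sensor selection which attains $(e-1)/(2e-1)\approx 0.387$ of the optimal error reduction when the budget is known. We obtain larger factors without knowing the budget. Sensors are tried one at a time, and a sensor which fits is selected irrevocably. We design a deterministic adaptive policy which attains $1/2$ of the optimum for every budget and every monotone submodular objective. This factor is optimal for deterministic policies, and the best earlier guarantee known to us in this model is about $0.35$. The policy solves NP-hard subproblems; for sensor selection it uses polynomially many integer programs. For the sensor selection objective, we also give a polynomial-time policy, with a large exponent, which attains $0.44$. This exceeds the exact ratio, about $0.42944$, of the greedy algorithm that is told the budget.**

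## I. Introduction

In a linked information network, the stream of one sensor can be used to predict the streams of its neighbors. Aggarwal, Bar-Noy and Shamoun [1] studied how to choose sensors of total cost at most $B$ so as to reduce the prediction error as much as possible. Their main theorem states that the better of a density-greedy set and the best affordable singleton has approximation factor $(e-1)/(2e-1)$.

When $B$ is known, the best polynomial-time factor is settled at $1-1/e$ [2], [3], [4]. These algorithms, and the algorithm of [1], need $B$ before they commit to any sensor. However, a budget such as spare bandwidth may become apparent only when a request for it is refused. A cheap sensor that is activated early may then block a valuable one, and an expensive sensor may consume the entire budget.

The goal of this paper is to determine what can be guaranteed without knowledge of $B$. For additive objectives the answer is $1/2$ [5]. For general monotone submodular objectives, the best guarantee known to us is about $0.35$, due to Klimm and Knaack [6]. We prove two results.

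**(1)** For every monotone submodular objective, there is a deterministic policy with factor $1/2$. This closes the gap between $0.35$ and $1/2$ when computation is unrestricted. For sensor selection, the policy can be run with an integer programming solver.

**(2)** For sensor selection, there is a deterministic polynomial-time policy with factor $0.44$. This raises the factor in the theorem of [1] and removes the budget from its input.

We do not obtain the factor $1/2$ in polynomial time.

Section II defines the problem. Section III introduces the bundles and prices used by both policies. Section IV presents and analyzes the policies. Section V discusses related work, and Section VI concludes.

## II. The Sensor Selection Problem with an Unknown Budget

Let $V$ be a set of $n$ sensors with costs $c(a)$, and write $c(S)=\sum_{a\in S}c(a)$. In the model of [1], sensor $j$ has an importance $u_j$ and an error $q_j$ when it is not predicted. A link from $a$ to $j$ has a prediction error $p_{aj}\le q_j$. Put $r_{jj}=u_jq_j$, put $r_{aj}=u_j(q_j-p_{aj})$ on links, and put $r_{aj}=0$ otherwise. The error reduction of a set $S$ is

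$$f(S)=\sum_{j\in V}\max_{a\in S}r_{aj},\qquad f(\emptyset)=0. \tag{1}$$

This function is monotone and submodular. We write $f(a)$ for $f(\{a\})$. The data are rational, and we scale the $r_{aj}$ to be integers. Let $\mathrm{OPT}(B)=\max\{f(S):c(S)\le B\}$.

We use the unknown-budget model of [5], [6]. A *policy* knows $f$ and $c$, but not $B$. It tries sensors one at a time.

- If the sensor fits in the unspent budget, it is selected and cannot be removed.
- Otherwise it is refused, and nothing is spent.

The next trial may depend on the earlier outcomes. A policy has *factor* $\rho$ if its final set has value at least $\rho\cdot\mathrm{OPT}(B)$ for every $B$.

After a set $S$ has been selected, the *residual instance* consists of the set $U$ of untried sensors and the objective $f_S(T)=f(S\cup T)-f(S)$. This objective is again monotone and submodular. If $f$ has the form (1), then so does $f_S$, with the integer entries

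$$(r_{aj}-m_j)^+,\qquad m_j=\max_{b\in S}r_{bj},$$

where $z^+=\max\{z,0\}$ and an empty maximum is zero. Sensors of cost zero can be selected first without harming any factor, so we assume that all costs are positive. In what follows, $f$ and $U$ refer to the current residual instance.

## III. Bundle and Price Modeling

A *bundle* is a possibly fractional solution against which the policy measures itself. It need not respect the budget. A bundle $W$ has an amount $y_a\in[0,1]$ and a weight $w_a\ge0$ for each $a\in U$, a value $F(W)$, and a cost $c(W)=\sum_a y_ac(a)$. It *uses* $a$ if $y_a>0$. Some sensors with $y_a=1$ are designated as *whole*. The *density* of $W$ is $F(W)/c(W)$.

We work with two models. Each has constants $\beta$ and $\theta$ with $1\le\theta\le\beta-1$, and we set

$$\gamma=(\theta-1)(\beta-1)/\theta .$$

### A. Exact and Relaxed Bundles

In the *exact model*, $f$ is any monotone submodular function with $f(\emptyset)=0$, and $\beta=2$, $\theta=1$. A bundle is a set $W\subseteq U$, with $F(W)=f(W)$. Each member $a$ is whole and has weight $f(a)$. Nonmembers have amount and weight zero.

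In the *relaxed model*, $f$ has the form (1), and $\beta=2.27$, $\theta=1.24$. Fix an integer $k\ge120$. From the original instance, define once and for all

$$\Gamma=\{0\}\cup\{2^i/k: i=0,1,\dots,\lceil\log_2(1+f(V))\rceil\}.$$

A bundle consists of a set $G\subseteq U$ of at most $k$ whole sensors, a *grain* $g\in\Gamma$, and numbers $y_a,x_{aj}$ such that

$$0\le x_{aj}\le y_a\le1,\qquad \sum_a x_{aj}\le1,\qquad y_a=1\ \ (a\in G),\qquad w_a\le g\,y_a\ \ (a\notin G).$$

Here $w_a=\sum_jr_{aj}x_{aj}$. The value of the bundle is $F(W)=\sum_aw_a-6g$. Thus we use the linear relaxation of the integer program in [1], but the fractional sensors must have small weight, and the value is reduced in proportion to the grain.

*Lemma 1:* The following hold in both models.

(a) The empty set is a bundle of value zero. Each singleton $\{a\}$ is a bundle in which $a$ is whole and $F=w_a=f(a)$. Every bundle satisfies $w_a\le y_af(a)$ and $F(W)\le\sum_aw_a$.

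(b) Deleting a sensor $a$ from $W$ gives a bundle $W-a$ of cost $c(W)-y_ac(a)$ and value at least $F(W)-w_a$.

(c) If a set $S$ is selected, then $W$ yields a bundle of the residual instance on $U\setminus S$ with value at least $F(W)-f(S)$ and cost at most $c(W)$. It uses only sensors that $W$ uses.

*Proof:* In the exact model, these statements follow from subadditivity and monotonicity.

In the relaxed model, the empty set and the singletons are represented with $g=0$. The rest of (a) and (b) is immediate. For (c), delete the sensors of $S$ and keep the other variables and the grain. No weight increases, so the result is a bundle. Since $r_{aj}\le m_j$ for $a\in S$, its total weight is

$$\sum_{a,j}(r_{aj}-m_j)^+x_{aj}\ \ge\ \sum_aw_a-\sum_jm_j=\sum_aw_a-f(S).\qquad ■$$

The next lemma passes between sets and relaxed bundles. Part (b) adapts the classical greedy analysis of Wolsey [7].

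*Lemma 2:* The following hold in the relaxed model.

(a) Every set $A\subseteq U$ yields a bundle of cost $c(A)$ and value at least $(1-12/k)f(A)$ which uses only sensors of $A$.

(b) Let $W$ be a bundle with whole set $G$, grain $g$ and total weight $\omega=\sum_aw_a$. For any rational $s\ge1$, one can find in polynomial time a set $A\supseteq G$ with

$$c(A)\le c(G)+s\,(c(W)-c(G)),\qquad f(A)\ge\omega-e^{-s}(\omega-f(G))^+-g .$$

*Proof:* (a) Assign each $j$ entirely to its best sensor in $A$. The weights then sum to $f(A)$. Let $G$ consist of the $k$ heaviest sensors, or of all of $A$ if $|A|\le k$. Every other weight is at most $f(A)/k$. If $f(A)=0$, take $g=0$. Otherwise $f(A)\ge1$, and $\Gamma$ contains a grain with $f(A)/k\le g<2f(A)/k$.

(b) Let $\ell=c(W)-c(G)$. For $T\supseteq G$, put $h_T(a)=\min\{f_T(a),g\}$. After $T$ is selected, the residual weight of a sensor $a\notin T$ is at most $y_ah_T(a)$. The computation in Lemma 1(c) therefore gives

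$$\omega-f(T)\le\sum_{a\notin T}y_ah_T(a).$$

Consequently, if the gap $\Delta=\omega-f(T)$ is positive, then $\ell>0$ and some $a\notin T$ has $h_T(a)/c(a)\ge\Delta/\ell$. For this sensor,

$$\omega-f(T\cup\{a\})\le\Delta-h_T(a)\le\Delta e^{-c(a)/\ell}.$$

Start from $T=G$ and add such sensors. Stop when the gap is no longer positive, or when the next sensor $a$ would bring the added cost above $s\ell$. In the first case the claim is clear. In the second case, multiplying the bounds gives $\Delta-h_T(a)\le e^{-s}(\omega-f(G))$, and $h_T(a)\le g$. ■

### B. Prices and Leaders

For $C>0$, define the *price*

$$\pi(C)=\max_W\ \frac{F(W)}{\max\{\theta C+c(W),\ \beta c(W)\}}, \tag{2}$$

where $W$ ranges over all bundles of the current instance. The maximum exists because the bundles form a finite set or a finite union of polytopes. The price is nonnegative and nonincreasing in $C$.

Let $X\in U$, and put $\mu=\pi(c(X))$. We call $X$ a *leader* if it is whole in some bundle $W$ with

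$$F(W)\ge\beta\mu\,c(W),\qquad w_X\ge\mu\big[(\beta-\theta)c(X)+(\beta-1)c(W-X)\big]. \tag{3}$$

In the exact model, these conditions read $f(W)\ge2\mu c(W)$ and $f(X)\ge\mu c(W)$. Informally, $W$ is efficient, and $X$ alone is valuable enough to protect the policy if the rest of $W$ does not fit.

*Lemma 3:* If $U\ne\emptyset$, then a leader exists. For every leader $X$ there is a set $D\ni X$, called its *block*, such that with $\mu=\pi(c(X))$,

$$f(X)\ge\mu\,c(D), \tag{4}$$

$$f(D)\ge\mu\,(c(D)+c(X)), \tag{5}$$

$$(1+\gamma)f(D)\ge\beta\mu\,c(D). \tag{6}$$

The block can be computed in polynomial time from a bundle satisfying (3).

*Proof:* Let $X$ maximize $f(X)/c(X)$. By Lemma 1(a), no bundle has larger density. Hence $\beta\mu\le f(X)/c(X)$, and $W=\{X\}$ satisfies (3).

Now let $X$ be any leader, with a bundle $W$ as in (3). In the exact model, $\gamma=0$ and $D=W$ satisfies (4)–(6).

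In the relaxed model, take $D=\{X\}$ if $\mu=0$. Otherwise, measure costs in units of $c(W)$ and values in units of $\mu c(W)$. Put $u=c(W-X)$, so that $c(X)=1-u$. Then (3) reads

$$F(W)\ge2.27,\qquad w_X\ge1.03+0.24u.$$

Let $D$ be the set given by Lemma 2(b), with $s$ chosen from the table below. We have $f(G)\ge w_X$ and $\omega=F(W)+6g\ge w_X$. Since $6(1-e^{-s})\ge1$, it follows that

$$f(D)\ge(1-e^{-s})F(W)+e^{-s}w_X\ge2.27-e^{-s}(1.24-0.24u).$$

Also, $c(D)\le1+(s-1)u$. These two estimates give the following bounds.

| Range of $u$ | $s$ | $f(D)\ge$ | $c(D)+c(X)\le$ | $c(D)\le$ |
|---|---|---|---|---|
| $[0,\,0.08]$ | $1.6$ | $2.01$ | $2$ | $1.048$ |
| $(0.08,\,0.18]$ | $1.4$ | $1.96$ | $1.952$ | $1.072$ |
| $(0.18,\,1)$ | $1$ | $1.829$ | $1.82$ | $1$ |

In each row, $(s-1.24)u\le0.03$. Thus $c(D)\le1.03+0.24u\le f(X)$, which is (4). The third and fourth columns give (5). The third and fifth columns give $f(D)\ge1.823\,c(D)$, which implies (6) because $\beta/(1+\gamma)<1.823$. ■

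## IV. Sensor Selection Algorithms

Both policies follow Figure 1, and differ only in their model of bundles. Each round tries the block of the most expensive leader, beginning with the leader itself. No computation involves the budget.

```
Algorithm LeaderSelect(Sensors: V; Costs: c; Objective: f);
begin
  S = {}; U = V;
  while U is not empty do
  begin
    In the residual instance (U, f_S), find a leader X
      of largest cost, and its block D;
    Try X;
    if X was selected then try the rest of D in any order;
    Add the selected sensors to S;
    Remove all tried sensors from U;
  end;
  return S;
end
```

Fig. 1. Sensor selection with an unknown budget

The following lemma is the main step. It shows that after the block has been selected, the value which is still missing is accounted for by a bundle of sensors that each still fit.

*Lemma 4:* Let $X$ be a leader of largest cost, with block $D$. Let $C\ge c(D)$, and suppose that $t=C\pi(C)$ exceeds $f(D)$. Put $K=C-c(D)$ and $t'=t-f(D)$. Then $K>0$, and there is a bundle $W$ which uses only sensors of cost at most $K$ and satisfies

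$$F(W)-f(D)\ \ge\ \frac{t'}{K}\,\max\{\theta K+c(W),\ \beta c(W)\}. \tag{7}$$

*Proof:* Put $\lambda=\pi(C)$ and $\mu=\pi(c(X))$, so that $0<\lambda\le\mu$. By (5),

$$\lambda K=t-\lambda c(D)>\mu c(X)+(\mu-\lambda)c(D). \tag{8}$$

In particular, $K>c(X)$.

Call a bundle $W$ *profitable* if $F(W)-\lambda c(W)\ge\theta\lambda K$. A bundle attaining $\pi(C)$ in (2) is profitable and has density at least $\beta\lambda$. The profitable bundles form a compact set, and their costs are bounded away from zero by Lemma 1(a). We may therefore choose a profitable bundle $W$ of largest density, and among these one of least cost. Its density $d$ satisfies $d\ge\beta\lambda$.

**(1) The density satisfies $d\le\beta\mu$.** Suppose that $F(W)>\beta\mu c(W)$. The definition of $\mu$ then forces $F(W)\le\mu(\theta c(X)+c(W))$. Hence $(\beta-1)c(W)<\theta c(X)$, and so $c(W)<c(X)$. It follows that

$$F(W)-\lambda c(W)\le\theta\mu c(X)+(\mu-\lambda)c(X)<\theta\lambda K,$$

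where the last step uses (8), $\theta\ge1$ and $c(D)\ge c(X)$. This contradicts the profitability of $W$.

**(2) The bundle uses no sensor of cost greater than $K$.** Suppose that $W$ uses a sensor $Y$ with $c(Y)>K$. We must have $f(Y)\le d\,c(Y)$. Otherwise $\{Y\}$ would be denser than $W$, and it would be profitable because $f(Y)-\lambda c(Y)>(\beta-1)\lambda K\ge\theta\lambda K$.

Let $R=W-Y$. By Lemma 1, $F(R)\ge d\,c(R)$, and $R$ is cheaper than $W$. By the choice of $W$, the bundle $R$ is not profitable. Thus

$$d\,c(R)\le F(R)<\theta\lambda K+\lambda c(R). \tag{9}$$

*Suppose first that $Y$ is whole.* Put $\mu'=d/\beta\ge\lambda$. Then $\pi(c(Y))\le\mu'$, because a bundle $W'$ with

$$F(W')>\mu'\max\{\theta c(Y)+c(W'),\ \beta c(W')\}$$

would be profitable and denser than $W$. Furthermore, $F(W)=\beta\mu'c(W)$, and (9) gives

$$w_Y\ge F(W)-F(R)\ge\beta\mu'\big(c(Y)+c(R)\big)-\mu'\big(\theta c(Y)+c(R)\big).$$

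The right side equals $\mu'[(\beta-\theta)c(Y)+(\beta-1)c(R)]$. Hence $Y$ satisfies (3) and is a leader. Since $c(Y)>K>c(X)$, this contradicts the choice of $X$.

*Suppose next that $Y$ is not whole.* This occurs only in the relaxed model. Let $g$ be the grain of $W$. Since $W$ is profitable and $R$ is not, we have $w_Y>\lambda y_Yc(Y)$. Together with $w_Y\le gy_Y$, this gives $g>\lambda K$. From (9) and $d\ge\beta\lambda$, we also obtain

$$c(R)<K,\qquad 0\le F(R)<\beta\lambda K.$$

The total weight of $R$ is $F(R)+6g\ge6g$. Lemma 2(b) with $s=1$ gives a set $A$ with

$$c(A)\le c(R),\qquad f(A)\ge(1-1/e)\,6g-g>2.79g.$$

In particular, $A\neq\emptyset$ and $c(R)>0$. Since $k\ge120$, Lemma 2(a) turns $A$ into a bundle of cost at most $c(R)<K$ and value greater than $2.5g>\beta\lambda K$. This bundle is profitable, and its density exceeds $F(R)/c(R)\ge d$. This contradicts the choice of $W$.

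**(3) The bundle satisfies (7).** Write $\phi=f(D)<t$ and $m=(d-\lambda)/\lambda$. Then $m\ge\beta-1>\gamma$ and $\theta\gamma/m\le\theta-1$. Profitability says that $c(W)/K\ge\theta/m$.

By Step 1 and (6), $d\,c(D)\le(1+\gamma)\phi$. Since $dC=(m+1)t$, we obtain

$$dK-t'\ge mt-\gamma\phi>0,$$

$$dK-\beta t'\ge(m+1-\beta)t+(\beta-1-\gamma)\phi\ge(m-\gamma)\phi\ge0 .$$

Multiply both lines by $c(W)/K\ge\theta/m$, and use $F(W)=d\,c(W)$. This gives

$$F(W)-\frac{t'}{K}c(W)\ge\theta t-(\theta-1)\phi=\phi+\theta t',$$

$$F(W)-\frac{t'}{K}\beta c(W)\ge\theta\phi-(\theta-1)\phi=\phi .$$

These two inequalities together are (7). ■

*Lemma 5:* Suppose that LeaderSelect is run with budget $C>0$. Let $W_0$ be any bundle which uses only sensors of cost at most $C$. Then the selected set has value at least

$$t_0=\frac{C\,F(W_0)}{\max\{\theta C+c(W_0),\ \beta c(W_0)\}}.$$

In particular, if also $c(W_0)\le C$, then the value is at least $F(W_0)/\beta$.

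*Proof:* We use induction on $|U|$. If $U$ is empty, then $t_0\le0$. Otherwise, let $X$ and $D$ be the leader and block of the first round. Put $t=C\pi(C)$, so that $t\ge t_0$.

If $c(X)>C$, then $X$ is refused. The bundle $W_0$ does not use $X$, so the induction hypothesis applies to $U\setminus\{X\}$.

If $c(X)\le C<c(D)$, then $X$ is selected. By (4) and the monotonicity of the price,

$$f(X)\ge\pi(c(X))\,c(D)\ge\pi(C)\,C=t.$$

Later selections cannot decrease the value.

If $c(D)\le C$, then all of $D$ is selected, and we may assume that $t>f(D)$. Apply Lemma 1(c), with $S=D$, to the bundle of Lemma 4. The result is a bundle of the residual instance whose sensors each cost at most the remaining budget $K$. By (7) and the induction hypothesis, the later rounds gain at least $t-f(D)$. The total value is therefore at least $t$.

For the last claim, $c(W_0)\le C$ and $\theta+1\le\beta$ imply that the denominator of $t_0$ is at most $\beta C$. ■

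### A. Integer Programming Policy

*Theorem 1:* For every monotone submodular $f$ with $f(\emptyset)=0$, LeaderSelect in the exact model has factor $1/2$. For the sensor selection objective (1), it can be implemented with polynomially many integer programs of polynomial size.

*Proof:* Apply Lemma 5 with $C=B$ and with $W_0$ an optimal set for $B$. For a general $f$, prices and leaders can be found by exhaustive search.

For (1), use binary variables $y_a,x_{aj}$ with $x_{aj}\le y_a$ and $\sum_ax_{aj}\le1$. A lower bound on $f(W)$ is then expressed by the same lower bound on $\sum_{a,j}r_{aj}x_{aj}$. Testing whether $\pi(C)\ge z$ adds two linear constraints. The price is a rational number of polynomial encoding length, so binary search determines it exactly. Once the price is known, (3) is one further integer program with $y_X=1$. There are at most $n$ rounds, each with at most $n$ candidates for the leader. ■

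### B. Polynomial-Time Approximation Policy

*Theorem 2:* For the sensor selection objective (1) and every fixed integer $k\ge120$, LeaderSelect in the relaxed model has factor

$$\frac{1-12/k}{2.27}.$$

It is deterministic and runs in time $n^k$ times a polynomial in the input length. For $k=10^4$, the factor is $0.44$.

*Proof:* Convert an optimal set for $B$ into a bundle by Lemma 2(a), and apply Lemma 5.

For the running time, enumerate $G$ and $g\in\Gamma$. For each choice, the bundles form an explicit polytope on which $F$, $c$ and $w_X$ are affine. The price is found by maximizing $F/z$ subject to $z\ge\theta C+c(W)$ and $z\ge\beta c(W)$. This is a linear-fractional program, and it is solvable in polynomial time. Condition (3) is a linear feasibility problem with $X\in G$, and Lemma 3 supplies the block. The residual entries are integers no larger than the original ones, so encoding lengths do not grow between rounds. ■

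The factor in Theorem 1 cannot be improved. This follows from the bound of Disser, Klimm, Megow and Stiller [5] for additive objectives. We include a version of their construction for completeness.

*Theorem 3 ([5]):* For every $\delta>0$, there is a sensor selection instance without links on which no deterministic policy has factor $1/2+\delta$.

*Proof:* Let sensor $i\in\{1,\dots,n\}$ have cost $2^n+2^i$ and value $1+i/n$. Let $i$ be the first sensor that the policy tries. If $i\le2$, take $B=c(n)$. If $i\ge3$, take $B=c(i-1)+c(i-2)$. In both cases, sensor $i$ is selected and no second sensor fits. The ratio to the optimum is at most $(1+2/n)/2$ in the first case, and at most $1/(2-3/n)$ in the second. Both bounds tend to $1/2$. ■

## V. Related Work

The factor $(e-1)/(2e-1)$ in [1] comes from the analysis of generalized maximum coverage by Cohen and Katzir [8]. Feldman, Nutov and Shoham [9] raised the guarantee of the same greedy algorithm to $0.427$. Kulik, Schwartz and Shachnai [10] gave coverage instances on which its ratio is below $0.42945$. Baliga, Xie and Byju [11] determined the exact ratio, which is about $0.42944$.

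Other algorithms do better when the budget is known. Yaroslavtsev, Zhou and Avdiukhin [12] obtained $1/2$ by augmenting each greedy prefix with one item. Partial enumeration gives $1-1/e$ [2], [3], which is optimal in polynomial time unless P = NP [4]. Jiang et al. [13] recently attained this factor with $O(n^2)$ value queries. All of these algorithms use the budget in order to choose among several candidate sets. By Theorem 3, no deterministic policy can match $1-1/e$ without it.

The unknown-budget model is due to Disser et al. [5], who proved that $1/2$ is the optimal factor for additive objectives. Their policy is efficient and uses a fixed order, whereas ours are adaptive. Kawase, Sumita and Fukunaga [14] studied submodular objectives under an uncertain capacity. The closest work is that of Klimm and Knaack [6]. Their efficient policy has a factor which decreases with the curvature of the objective, from $1/2$ for additive functions to about $0.35$ in general. Theorem 1 shows that curvature forces no loss when computation is unrestricted.

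Several ingredients of this paper are borrowed. Trying a valuable item ahead of denser ones is the idea behind the swap items of [5], and it is also used in [6]. The special role of the most expensive item appears in [12]. The enumeration of heavy items follows [2], and the rounding in Lemma 2(b) follows [7]. The contributions here are the leader rule and the strengthened guarantee of Lemma 5, which is preserved from one residual instance to the next.

## VI. Conclusion

We showed that the optimal deterministic factor for sensor selection with an unknown budget is $1/2$, and that the same holds for every monotone submodular objective. For sensor selection, the factor $0.44$ is attainable in polynomial time. The exponent in this second result is large, and we have not evaluated either policy experimentally. The gap between the two factors arises from rounding the fractional part of a bundle. It remains open whether $1/2$ can be reached in polynomial time.
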